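# Budget-Free Regret for Influence Maximization Under Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online influence maximization in the independent cascade model when the network is unknown and the learner observes only the fraction of nodes reached. For undirected networks with $n$ nodes, we give an explore-then-commit algorithm whose $(1-1/e)$-regret is $O(n)$, uniformly in the seed budget $k$ and the horizon $T$. This is optimal up to a constant factor whenever $n/k$ exceeds an absolute constant. Directed networks behave differently: for large $n$ they force regret $\Omega(nk)$. The upper bound rests on the fact that, on any undirected network, adding $j$ random seeds brings the variance of the reward down to $O(1/j)$ times its mean.

## 1 INTRODUCTION

Influence maximization, as formulated by Kempe et al. [2003], asks for $k$ seed nodes that start the largest expected cascade in a network. When the network is unknown, it becomes a combinatorial bandit problem in which the learner seeds a set in each round. Under semi-bandit feedback, the learner sees which nodes or edges took part in the cascade. Under full-bandit feedback, it sees only the size of the cascade.

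Nie et al. [2022] approached the full-bandit problem through submodularity. Their algorithm, Explore-Then-Commit Greedy (ETCG), has $(1-1/e)$-regret $\tilde O(n^{1/3}k^{4/3}T^{2/3})$ for any bounded reward with a monotone submodular mean. In their experiment on a Facebook community, its performance declines as $k$ grows, and they connect this decline to the power of $k$ in their bound.

Such a dependence looks unavoidable. Each seed contributes about a $1/k$ share of the reward, and that share must be measured against the noise of an entire cascade. However, their network is undirected, and its noise comes from percolation. We therefore ask whether a larger budget really makes an undirected network harder to learn. We show that, in the minimax sense, it does not, and that it does once edges have directions.

### 1.1 MOTIVATING EXAMPLES

**Disjoint Communities** Suppose the network consists of $k$ equal components, and each node is seeded independently with probability $k/n$. The reward is an average of $k$ independent terms, so its variance is at most $1/k$ times its mean. We prove that this bound holds, up to a factor of 5, on every undirected network, including critical ones and ones with hubs.

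**Broadcasting** Suppose one node has a sure arc to every other node, and there are no other arcs. Under the same random seeding with $k\ll n$, the variance is comparable to the mean. Thus the averaging effect fails on directed networks.

### 1.2 OUR CONTRIBUTION

- We propose Explore-Then-Commit with Random seeds (ETCR). It needs no knowledge of the edges, the horizon or the optimal value.
- We prove that its expected $(1-1/e)$-regret on undirected networks is $O(n)$ for all $k$ and $T$. The bound holds even at ratio $1-1/e+c$, for an absolute constant $c>0$.
- We prove lower bounds of $\Omega(\min\{T,n\})$ for undirected networks and $\Omega(\min\{T,nk\})$ for large directed networks.

Our results are theoretical. We do not compute $c$ or optimize the other constants.

### 1.3 RELATED WORK

Table 1 compares guarantees for full-bandit feedback.

| Work | Rewards | $(1-1/e)$-regret |
|---|---|---|
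| Nie et al. [2022] | submodular mean | $\tilde O(n^{1/3}k^{4/3}T^{2/3})$ |
| Tajdini et al. [2024] | submodular mean | $\tilde O\big(\min_{\ell\le k}\{\ell n^{1/3}T^{2/3}+\binom{n}{k-\ell}^{1/2}T^{1/2}\}\big)$ |
| Fourati et al. [2024] | submodular mean | $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ |
| This paper | undirected cascades | $\Theta(\min\{T,n\})$ |
| This paper | directed cascades | $\Omega(\min\{T,nk\})$ |

Table 1: Our lower bounds concern the peak regret of Remark 2.1, in the ranges of Theorem 4.5.

**Submodular Bandits** The lower bounds of Tajdini et al. [2024] are for a greedy benchmark and do not apply to $(1-1/e)$-regret. Recent work includes Aggarwal [2026] and Nikolaou and Terzi [2026]. All these papers allow general submodular rewards, including directed cascades. By our directed lower bound, no guarantee at that level of generality can be $O(n)$.

**Richer Feedback** Regret of order $\mathrm{poly}(n)\sqrt T$ is known with edge-level feedback [Wen et al., 2017] and, under further assumptions, with timestamped node-level feedback [Zhang et al., 2022]. These results cover directed networks but require observations of individual users.

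**Offline Influence Maximization** Khanna and Lucier [2014] proved that greedy achieves ratio $1-1/e+c$ on undirected networks. That phenomenon, and the strategy of ruling out nearly tight instances by correlation inequalities, are theirs. We need it for two approximately optimized random batches, which requires a separate proof. Sadeh et al. [2020] bound the variance of a cascade from fixed seeds, with a factor equal to the number of diffusion steps.

**Techniques** Combining a ghost vertex with the BK inequality is a classical method in percolation [Aizenman and Barsky, 1987]. Lemma A.3 is a special case of a lemma of Kozma and Nitzan [2024]. Lemma A.4 builds on the depth-first argument of Gladkov [2024]. We also use the concavity of Poisson rounding [Dughmi et al., 2011], mirror ascent with a square-root potential [Audibert et al., 2014], and gradient estimation with a baseline [Williams, 1992].

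## 2 PROBLEM STATEMENT

Let $V$ be a set of $n$ nodes, and let $1\le k\le n$. Each unordered pair $e$ has an unknown probability $p_e\in[0,1]$. In every round, each pair is independently *open* with probability $p_e$. Write $a\leftrightarrow S$ if an open path joins $a$ to the set $S$, and let $C_a$ be the open cluster of $a$.

In round $t$ the learner chooses $S_t\subseteq V$ with $|S_t|\le k$. It receives, and observes only,
$$f_t(S_t)=\tfrac1n\,|\{a: a\leftrightarrow S_t\}|.$$
This is the independent cascade model with symmetric probabilities. In the directed model, ordered pairs are open independently and cascades follow directed paths.

Let $f(S)=\mathbb E f_t(S)$ for every $S\subseteq V$. Let $S^*$ be an optimal set of size $k$, and put $v=f(S^*)$. The expected $(1-1/e)$-regret is
$$\mathcal R_T=(1-1/e)\,vT-\mathbb E\sum_{t=1}^T f(S_t).$$

**Remark 2.1.** Our algorithm eventually earns more than $(1-1/e)v$ per round, so its regret becomes negative at long horizons. The cost of learning is measured by the *peak regret* $\max_{t\le T}\mathcal R_t$. Our upper bound holds at every time, and our lower bounds are stated for the peak.

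## 3 ETCR ALGORITHM

ETCR builds its final set in phases. In each phase it learns a distribution over batches of seeds and then commits to one sample from it.

For $x\in\mathbb R_+^V$, write $x(A)=\sum_{a\in A}x_a$. Let $R(x)$ be the random set that contains each node $a$ independently with probability $1-e^{-x_a}$. The algorithm has two settings, determined by absolute constants $k_0$ and $\epsilon_0$ that are fixed in Appendix A.3.

- **Large budgets, $k\ge k_0$.** There are two phases, with $\epsilon=\epsilon_0$ and $b=(1-\epsilon)k/2$. A batch is a sample of $R(x)$. It is *oversized* if it has more than $k/2$ nodes.
- **Small budgets, $k<k_0$.** There are $k$ phases, with $\epsilon=1/(112k^2)$ and $b=1$. A batch is a single node drawn from the distribution $x$. It is never oversized.

In both settings, let $s_a(x)$ be the probability that a batch contains $a$, and define
$$\mathcal X=\{x\in[\epsilon b/n,1]^V: x(V)=b\},\qquad D(y,x)=\sum_a\frac{(\sqrt{y_a}-\sqrt{x_a})^2}{\sqrt{x_a}},$$
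$$\eta=\frac{\epsilon^2}{200}\sqrt{b/n},\qquad B=400\,n/\epsilon^3 .$$

**Algorithm 1** Explore-Then-Commit with Random seeds (ETCR)

1. Set $S\leftarrow\emptyset$.
2. **For** each phase, set $x_a\leftarrow b/n$ for all $a$, and repeat the following *step*.
   - Draw independent batches $R,R'$ from $x$.
   - If either is oversized, set $Y=Y'=0$. Otherwise play $S\cup R$ and $S\cup R'$, and call the rewards $Y$ and $Y'$.
   - With probability $Y/B$, end the phase: draw a new batch from $x$ and add it to $S$ unless it is oversized.
   - Otherwise set $g_a\leftarrow (Y-Y')\mathbf 1\{a\in R\}/s_a(x)$ for all $a$, and update $x\leftarrow\arg\max_{y\in\mathcal X}\{\eta\langle g,y\rangle-D(y,x)\}$.
3. Play $S$ in all remaining rounds.

The random stopping rule makes a phase last $O(n/v)$ steps in expectation, although $v$ is unknown. ETCR stores $O(n)$ numbers. Each update is a separable concave program, solved by a search over one Lagrange multiplier.

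## 4 REGRET ANALYSIS

**Theorem 4.1.** *There are absolute constants $c,K>0$ such that, for every undirected network, every $1\le k\le n$ and every $T$, ETCR satisfies*
$$\mathcal R_T\le Kn-c\,vT .$$

Appendix A contains the full proof. Here we describe its three main steps. The first is the variance bound.

**Lemma 4.2.** *In an undirected network, seed the nodes independently, each with its own probability in $[s,1]$, where $s>0$. The fraction $Y$ of nodes reached satisfies*
$$\operatorname{Var}Y\le\frac{5}{ns}\,\mathbb EY,$$
*where the variance is over both the seeds and the edges.*

For large budgets, the constraint $x_a\ge\epsilon b/n$ gives $ns=\Omega(k)$. The variance is then $O(v/k)$, which saves one factor of $k$. Each play tests $\Theta(k)$ nodes at once, which saves another.

For a phase that starts from $S$, let $\Phi(x)=\mathbb Ef(S\cup R)$, where $R$ is a batch drawn from $x$.

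**Lemma 4.3.** *Conditionally on earlier phases, a phase takes at most $2B/(\epsilon v)$ steps in expectation. Its final vector $\hat x$ satisfies $\mathbb E\Phi(\hat x)\ge\max_{\mathcal X}\Phi-6\epsilon v$.*

On its own, Lemma 4.3 would give ratio $1-1/e-O(\epsilon)$ and hence a regret bound linear in $T$. The third step provides a margin that absorbs this loss. Define
$$F_S(x)=\mathbb Ef(S\cup R(x)),\qquad \mathcal P=\{x\in[0,1]^V:x(V)\le k/2\},\qquad G(S)=\max_{\mathcal P}F_S .$$

**Proposition 4.4.** *There is an absolute constant $\delta\in(0,1/3]$ with the following property. For every undirected network, every $k\ge1/\delta$, and every $x\in\mathcal P$ with $F_\emptyset(x)\ge G(\emptyset)-\delta v$,*
$$\mathbb E\,G(R(x))\ge(1-1/e+\delta)\,v .$$

Thus ETCR commits to a set of expected value at least $(1-1/e+c)v$. It explores for $O(n/v)$ rounds in expectation and loses at most $v$ in each, which gives Theorem 4.1.

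**Lower bounds:** The dependence on $n$ cannot be improved, and the assumption of symmetry cannot be dropped. Appendix B proves the following.

**Theorem 4.5.** *There are absolute constants $c',K'>0$ such that the following hold for every algorithm and every $T$.*

*(a) If $n\ge K'k$, some undirected forest with edge probability $0.1$ has peak regret at least $c'\min\{T,n\}$.*

*(b) If $n\ge n_0(k)$, for a threshold depending only on $k$, some directed network has peak regret at least $c'\min\{T,nk\}$.*

We do not know whether (b) is tight.

## A PROOFS

### A.1 PRELIMINARY

Let $\mu$ be the law of the cluster $C=C_z$ of a uniformly random node $z$. Write $\mu[\phi;A]$ for the integral of $\phi$ over the event $A$. Then $f(S)=\mu(C\cap S\ne\emptyset)$, and
$$\mu[\phi(C);a\in C]=\mathbb E\big[\tfrac{|C_a|}{n}\phi(C_a)\big],\qquad F_S(x)=1-\mu[e^{-x(C)};C\cap S=\emptyset].$$
In particular, $F_S$ is increasing and concave. Subadditivity gives
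$$f(A)\le(1+|A|/k)\,v\quad\text{for all }A\subseteq V. \tag{1}$$

We use three correlation inequalities for independent edges.

- **Harris [1960].** Increasing events are positively correlated.
- **BK** [van den Berg and Kesten, 1985]. The probability that two increasing events occur on disjoint sets of open edges is at most the product of their probabilities.
- **BHK** [van den Berg et al., 2006]. Conditionally on $a\not\leftrightarrow X$, increasing functions of $C_a$ are positively correlated.

Add a ghost vertex, joined to each node $a'$ with probability $1-e^{-x_{a'}}$, and include it in the avoided set. For nonnegative increasing functions $\phi,\psi$ of $C_a$, BHK then implies
$$\mathbb E[\omega\phi\psi]\ge\mathbb E[\omega\phi]\,\mathbb E[\omega\psi],\qquad\text{where }\omega=e^{-x(C_a)}\mathbf 1\{C_a\cap X=\emptyset\}. \tag{2}$$
Here we also used $\mathbb E\omega\le1$.

**Proof of Lemma 4.2.** Add a ghost vertex whose edge to a node is open exactly when that node is seeded. The reached set $I$ consists of the nodes connected to the ghost.

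Call $a,a'\in I$ *tied* if they do not have edge-disjoint open paths to the ghost. We allow $a=a'$. By BK,
$$\mathbb P(a,a'\in I)\le\mathbb P(a\in I)\,\mathbb P(a'\in I)+\mathbb P(a,a'\text{ are tied}).$$
Hence $\operatorname{Var}|I|\le\sum_a\mathbb EZ_a$, where $Z_a$ counts the nodes tied to $a$.

If $a,a'$ are tied, Menger's theorem gives one open edge whose removal separates both from the ghost. The piece that is cut off contains $a$, $a'$ and at most one seed. It is either all of $C_a$ or one side of a bridge of $C_a$.

Condition on the network edges. Place the nodes of $C_a$ on a circle, in the depth-first preorder of a spanning tree. Every bridge belongs to this tree, so each side of a bridge is an arc. Thus, if $a'$ is tied to $a$, one of the two arcs from $a$ to $a'$ contains at most one seed. At most two arcs of each length start at $a$, so
$$\mathbb E[Z_a\mid\text{edges}]\le2\sum_{\ell\ge1}\mathbb P(\mathrm{Bin}(\ell,s)\le1)\le4/s .$$
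The last step uses that the expected waiting time for a second success is $2/s$.

Let $P_a=\mathbb P(a\in I\mid\text{edges})$. If $|C_a|\le5/s$, then $\mathbb E[Z_a\mid\text{edges}]\le|C_a|P_a\le5P_a/s$. Otherwise $P_a\ge1-e^{-5}>4/5$, and the display gives the same bound. Therefore $\operatorname{Var}|I|\le(5/s)\mathbb E|I|$. Divide by $n^2$. ∎

**Oversized batches.** In the large setting, $\mathbb E|R|\le(1-\epsilon)k/2$. By Chernoff's bound, a batch is oversized with probability $e^{-\Omega(\epsilon^2k)}$ for large $k$, even conditionally on containing a given node.

Now use (1), the bound $G(R)\le f(R)+2v$, and Cauchy–Schwarz. The event that $R$ or $R'$ is oversized contributes $O(v)e^{-\Omega(\epsilon^2k)}$ to the expectations of $f(S\cup R)$, $f(S\cup R')$ and $G(R)$. This also holds conditionally on $a\in R$. We take $k_0$ large enough, given $\epsilon_0$, that these contributions are at most $\epsilon v/k$ and that $k_0\ge2/\epsilon_0$.

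**Lemma A.1.** *For a step taken at $x\in\mathcal X$, and every $y\in\mathcal X$ and $a\in V$:*

*(i) $\Phi(x)-\epsilon v\le\mathbb EY\le\Phi(x)\le2v$;*

*(ii) $\mathbb E\langle g,y-x\rangle\ge\Phi(y)-\Phi(x)-2\epsilon v$;*

*(iii) $|g_a|\le2/x_a$ and $\mathbb Eg_a^2\le100v/(\epsilon bx_a)$.*

*Proof.* In the small setting, $\Phi$ is linear, $\mathbb Eg_a=f(S\cup\{a\})-\Phi(x)$ and $\mathbb Eg_a^2\le2v/x_a$. Since $y(V)=x(V)$, all claims follow.

In the large setting, $\Phi=F_S$. First suppose that oversized batches are also played. Then
$$\mathbb Eg_a=\mathbb E[Y\mid a\in R]-\mathbb EY'=\partial_aF_S(x),$$
$$0\le\partial_aF_S(x)\le\mathbb E\big[\tfrac{|C_a|}{n}e^{-\epsilon b|C_a|/n}\big]\le\min\{v,1/(\epsilon b)\}.$$
By (1), both $\mathbb E[Y\mid a\in R]$ and $\mathbb EY'$ are at most $2v$. Since $s_a\ge x_a/2\ge\epsilon b/(2n)$, Lemma 4.2 bounds both corresponding variances by $20v/(\epsilon b)$. Hence
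$$s_a\,\mathbb Eg_a^2=\operatorname{Var}(Y\mid a\in R)+\operatorname{Var}Y'+(\partial_aF_S(x))^2\le41v/(\epsilon b).$$

Skipping oversized batches can only decrease $g_a^2$. It decreases $\mathbb EY$ by at most $\epsilon v/k$, and it changes each $\mathbb Eg_a$ by at most $\epsilon v/k$. Concavity and $\|y-x\|_1\le k$ finish the proof. ∎

**Proof of Lemma 4.3.** Let $\Phi^*=\Phi(y)$ be the maximum over $\mathcal X$.

In the large setting, take any $x\in\mathcal P$. The vector $(1-\epsilon)^2x+(\epsilon b/n)\mathbf 1$ is dominated by a point of $\mathcal X$. By monotonicity and concavity,
$$\Phi^*\ge(1-\epsilon)^2G(S)\ge G(S)-4\epsilon v. \tag{3}$$
Also $G(S)\ge F_S(\frac12\mathbf 1_{S^*})\ge(1-e^{-1/2})v$. In the small setting,
$$\Phi^*\ge(1-\epsilon)\max_af(S\cup\{a\})\ge(1-\epsilon)v/k. \tag{4}$$
We will choose $\epsilon_0\le1/50$, so $\Phi^*\ge5\epsilon v$ in both settings.

The function $D$ is the Bregman divergence of $-2\sum_a\sqrt{x_a}$. Optimality of an update $x\mapsto x'$ therefore gives
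$$\eta\langle g,y-x\rangle\le D(y,x)-D(y,x')+\eta\langle g,x'-x\rangle-D(x',x).$$
By Lemma A.1(iii), $\eta|g_a|\sqrt{x_a}\le1/2$. With $d=\sqrt{x'_a}-\sqrt{x_a}$, coordinate $a$ contributes to the last two terms
$$\eta g_a(2\sqrt{x_a}\,d+d^2)-\frac{d^2}{\sqrt{x_a}}\le2\eta g_a\sqrt{x_a}\,d-\frac{d^2}{2\sqrt{x_a}}\le2\eta^2g_a^2x_a^{3/2}.$$
Since $\sum_a\sqrt{x_a}\le\sqrt{nb}$, these contributions have total expectation at most $\eta\epsilon v$.

Let $x^j$ be the vector at step $j$, and let $\tau$ be the last step. We have $D(y,x^1)/\eta\le2\sqrt{nb}/\eta=\epsilon B$. Summing over steps and using Lemma A.1(ii), for every $M$,
$$\mathbb E\sum_{j\le\tau\wedge M}\big(\Phi^*-\Phi(x^j)-3\epsilon v\big)\le\epsilon B .$$

Let $\bar Y_j$ be the conditional mean of $Y$ at step $j$. The phase ends at that step with conditional probability $\bar Y_j/B$. Hence $\mathbb E\sum_{j\le\tau}\bar Y_j=B\,\mathbb P(\tau<\infty)$. Using Lemma A.1(i) and letting $M\to\infty$,
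$$(\Phi^*-4\epsilon v)\,\mathbb E\tau\le(1+\epsilon)B .$$
This proves the bound on $\mathbb E\tau$, so $\tau$ is finite almost surely. Finally, Cauchy–Schwarz gives
$$\mathbb E\Phi(x^\tau)\ge\frac1B\,\mathbb E\sum_{j\le\tau}\bar Y_j^2\ge\frac{B}{\mathbb E\tau}\ge\frac{\Phi^*-4\epsilon v}{1+\epsilon}\ge\Phi^*-6\epsilon v.\qquad∎$$

### A.2 PROPOSITION 4.4 PROOF

The second batch gains whenever the first batch covers the optimal seeds unevenly. We show that, in a nearly tight undirected instance, uneven coverage is unavoidable.

In this subsection, $i$ ranges over $S^*$. Put $\beta=e^{-1/2}$ and $N=|C\cap S^*|$. Let $A_i$ be the event $C_i\cap S^*=\{i\}$. Let $\mu_i$ be the restriction of $\mu$ to $\{C\cap S^*=\{i\}\}$, and let $m_i$ be its total mass. Define
$$r_i(S)=\mu_i(C\cap S=\emptyset),\qquad\bar r(S)=\frac1k\sum_ir_i(S),\qquad\Delta(S)=\sum_i|r_i(S)-\bar r(S)| .$$
Note that $\sum_ir_i(S)\le v$ and $\Delta(S)\le2v$.

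**Lemma A.2.** *For every $S$, $\;G(S)\ge f(S)+(1-\beta)\sum_ir_i(S)+\Delta(S)^2/(32v)$.*

*Proof.* Let $\sigma_i$ be the sign of $r_i-\bar r$, and let $\bar\sigma$ be the average of these signs. Put $t=\Delta/(8v)\le1/4$. Set $y_i=\frac12+t(\sigma_i-\bar\sigma)$ on $S^*$ and $y=0$ elsewhere. Then $y\in\mathcal P$. By Taylor's theorem,
$$F_S(y)-f(S)\ge\sum_ir_i(1-e^{-y_i})\ge(1-\beta)\sum_ir_i+\beta t\Delta-2t^2v .$$
Substitute $t$ and use $\beta\ge1/2$. ∎

**Lemma A.3** (from Kozma and Nitzan [2024, Lemma 2]). *$\sum_im_i\,\mathbb P(A_i^c)\le\mu(N\ge2)$.*

*Proof.* By continuity, assume all $p_e<1$. Let $A=\bigcap_iA_i$. On $A_i$, the probability of $A$ given $C_i$ is the probability that the nodes of $S^*\setminus C_i$ are pairwise disconnected after $C_i$ is deleted. This increases with $C_i$. By BHK and then Harris, for every $z$,
$$\sum_i\mathbb P(z\leftrightarrow i\mid A_i)\le\sum_i\mathbb P(z\leftrightarrow i\mid A)=\mathbb P(z\leftrightarrow S^*\mid A)\le\mathbb P(z\leftrightarrow S^*).$$
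Averaging over $z$ gives $\sum_im_i/\mathbb P(A_i)\le v$. Now use $1/\mathbb P(A_i)\ge1+\mathbb P(A_i^c)$ and $v-\sum_im_i=\mu(N\ge2)$. ∎

The next lemma converts an overlap of influence into a probability of connection.

**Lemma A.4.** *For every $S\subseteq V$ and $\lambda\in(0,1)$,*
$$\mu(C\cap S\ne\emptyset,\,N=1)\le2\lambda f(S\cup S^*)+\lambda^{-2}\Big(4\mu(N\ge2)+\sum_im_i\,\mathbb P(i\leftrightarrow S)\Big).$$

*Proof.* We prove the inequality for the cluster of a fixed node $z$ and then average. Let $U=S\cup S^*$ and $P=\mathbb P(z\leftrightarrow U)$.

Explore $C_z$ depth first. At each time, query one new edge from the top of the stack to an unvisited node, and push that node if the edge is open. Pop the top when no such edge remains. Let $\mathcal F_j$ record the first $j$ queries, and set $M_j=\mathbb P(z\leftrightarrow U\mid\mathcal F_j)$.

Let $\tau$ be the first time that $M_j\ge\lambda$. Then $\mathbb P(\tau<\infty)\le P/\lambda$. Let $W$ be the set of nodes visited strictly before time $\tau$, which is empty if $\tau=0$. Call an edge *fresh* if it is unqueried at time $\tau$.

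On the event $z\leftrightarrow U$, let $\tau'\ge\tau$ be the first time that a node $a\in U$ is visited. Call the outcome *bad* if $W$ is joined to $U$ by open edges that are unqueried at time $\tau'$. These edges were also unqueried at time $\tau-1$. So, given $\mathcal F_{\tau'}$, a bad outcome has probability at most $M_{\tau-1}<\lambda$, or zero if $\tau=0$. Bad outcomes therefore have total probability at most $\lambda P$.

Suppose that $C_z$ meets both $S$ and $S^*$ and that the outcome is not bad. We claim that fresh open edges join $S$ to $C_z\cap S^*$. This is trivial if $a\in S\cap S^*$. Otherwise, take $a'\in C_z$ in whichever of the two sets does not contain $a$. Follow an open path from $a'$ until it first meets a node $w$ visited by time $\tau'$. The edges of this path are unqueried at time $\tau'$, so $w$ is still on the stack. The outcome is not bad, so $w\notin W$. The stack edges from $w$ up to $a$ were thus queried after time $\tau$, which proves the claim.

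Define
$$q_i=\mathbb P\big(C_z\cap S^*=\{i\},\ i\leftrightarrow S\text{ by fresh edges}\mid\mathcal F_\tau\big),\qquad q=\sum_iq_i .$$
Then $q_i\le\mathbb P(i\leftrightarrow S)$, and we have shown that
$$\mathbb P(z\leftrightarrow S,\,N=1)\le\lambda P+\mathbb E[q;\tau<\infty].$$

Split $S^*$ into two parts by fair coin flips. Conditionally on $\mathcal F_\tau$, apply Harris to the events that $z$ is connected to each part. Averaging over the split gives $\mathbb P(N\ge2\mid\mathcal F_\tau)\ge\frac14\sum_{i\ne i'}q_iq_{i'}$. Hence
$$q^2\le4\,\mathbb P(N\ge2\mid\mathcal F_\tau)+\sum_iq_i\,\mathbb P(i\leftrightarrow S).$$
To finish, use $q\le\lambda^2+q^2/\lambda^2$ and $\mathbb E[q_i;\tau<\infty]\le\mathbb P(C_z\cap S^*=\{i\})$. ∎

**Proof of Proposition 4.4.** Suppose that no such $\delta$ exists. Write $F=F_\emptyset$. There is then a sequence of instances and vectors $x\in\mathcal P$, with $k\to\infty$, such that for $S=R(x)$,
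$$F(x)\ge G(\emptyset)-o(v),\qquad\mathbb EG(S)\le(1-\beta^2)v+o(v). \tag{5}$$
All asymptotic notation refers to this sequence. Write $u=e^{-x(C)}$ and $y=\frac12\mathbf 1_{S^*}$.

*Step 1: consequences of near-tightness.* Considering $N=0$ and $N\ge1$ separately,
$$\mathbb EG(S)\ge\mathbb EF_S(y)=\mu[1-u\beta^N]\ge(1-\beta)v+\beta F(x).$$
With (5), this gives $G(\emptyset)\le(1-\beta)v+o(v)$. On the other hand,
$$G(\emptyset)\ge F(y)\ge(1-\beta)v+\beta(1-\beta)\mu(N\ge2).$$
So $\mu(N\ge2)=o(v)$, and each of $F(x)$, $F(y)$ and $G(\emptyset)$ equals $(1-\beta)v+o(v)$. Next,
$$\tfrac12\mu\big[(\sqrt u-\beta^{N/2})^2\big]=F\big(\tfrac{x+y}2\big)-\tfrac12\big(F(x)+F(y)\big)=o(v).$$
By Cauchy–Schwarz, and by Lemma A.2 applied to $\emptyset$,
$$\mu\big[|u-\beta|;N=1\big]=o(v),\qquad\sum_i|m_i-v/k|=o(v). \tag{6}$$
Finally, $\mathbb Ef(S)=(1-\beta)v+o(v)$ and $\mathbb E\sum_ir_i(S)=\mu[u;N=1]=\beta v+o(v)$. Lemma A.2 and (5) give
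$$\mathbb E\Delta(S)=o(v). \tag{7}$$

*Step 2: optimal seeds often connect to the first batch.* Lemma A.3 and (6) give
$$\sum_i\mathbb P(A_i^c)=o(k). \tag{8}$$
BHK at $i$, conditioned on $A_i$, gives $m_i\,\mathbb P(A_i,\,x(C_i)>1)\le\mu_i(x(C)>1)$. The right sides sum to $o(v)$ by (6). Using (6) and (8) again, $\sum_i\mathbb P(x(C_i)>1)=o(k)$.

Average Lemma A.4 over $S$, with $\lambda=1/20$. Its left side becomes $(1-\beta)v+o(v)$, where $1-\beta>0.39$. The first term on its right side is at most $0.2v$. Therefore $\sum_i\mathbb E[1-e^{-x(C_i)}]=\Omega(k)$. Since $te^{-t}\ge(1-e^{-t})/e$ for $t\in[0,1]$,
$$\sum_i\mathbb E\big[x(C_i)e^{-x(C_i)};A_i\big]=\Omega(k). \tag{9}$$

*Step 3: these connections favor particular optimal seeds.* Define
$$\pi_{ai}=\mathbb E\big[e^{-x(C_a)};C_a\cap S^*=\{i\}\big],\qquad\pi_a=\sum_i\pi_{ai}\le1 .$$
Then (9) says that $\sum_ax_a\pi_a=\Omega(k)$. As $x(V)\le k/2$, Cauchy–Schwarz gives $\sum_ax_a\pi_a^2=\Omega(k)$.

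Apply (2) at $a$, with $X=\emptyset$, to the events $a\leftrightarrow i$ and $a\leftrightarrow S^*\setminus\{i\}$. This yields
$$\pi_{ai}(\pi_a-\pi_{ai})\le\mathbb E\big[e^{-x(C_i)};a\in C_i,\,A_i^c\big].$$
Multiply by $x_a$ and sum over $a$ and $i$. The result is at most $\sum_i\mathbb P(A_i^c)=o(k)$. Hence
$$\sum_ax_a\max_i\pi_{ai}\ge\sum_ax_a\sum_i\pi_{ai}^2=\Omega(k).$$

Partition $V$ into sets $V_i$ by assigning each $a$ to an index that maximizes $\pi_{ai}$. Put $w_i=\sum_{a\in V_i}x_a\pi_{ai}$. Then $0\le w_i\le1$, and eventually $\sum_iw_i\ge\gamma k$ for a constant $\gamma>0$. At most $\gamma k/2$ indices have $x(V_i)>1/\gamma$. Therefore
$$\sum_ie^{-x(V_i)}w_i=\Omega(k). \tag{10}$$

*Step 4: the coverage is uneven.* The variables $\xi_i=\mathbf 1\{S\cap V_i=\emptyset\}-e^{-x(V_i)}$ are independent, have mean zero, and satisfy $|\xi_i|\le1$. We have
$$\mathbb E[r_i(S)\xi_i]=e^{-x(V_i)}\mu_i\big[u(e^{x(C\cap V_i)}-1)\big]\ge e^{-x(V_i)}\sum_{a\in V_i}x_a\,\mu_i[u;a\in C]\ge e^{-x(V_i)}w_i\,\mu_i[u].$$
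The last step is (2) at $i$, with $X=S^*\setminus\{i\}$, $\phi=|C_i|/n$ and $\psi=\mathbf 1\{a\in C_i\}$.

By (6), $\sum_i|\mu_i[u]-\beta v/k|=o(v)$. So (10) gives $\sum_i\mathbb E[r_i(S)\xi_i]=\Omega(v)$. However, $\bar r(S)\le v/k$ and (7) give
$$\sum_i\mathbb E[r_i(S)\xi_i]\le\mathbb E\Delta(S)+\frac vk\,\mathbb E\Big|\sum_i\xi_i\Big|\le o(v)+\frac v{\sqrt k}=o(v).$$
This is a contradiction. ∎

### A.3 THEOREM 4.1 PROOF

Set $\epsilon_0=\delta^2/50$. Choose $k_0\ge1/\delta$ large enough for Appendix A.1. Let $\hat S$ be the set to which ETCR commits if it is run indefinitely.

**Case 1: $k\ge k_0$.** By Lemma 4.3 and (3), a phase that starts from $S$ ends with $\mathbb EF_S(\hat x)\ge G(S)-10\epsilon v$. Since $\mathcal X\subseteq\mathcal P$, Markov's inequality applies to $G(\emptyset)-F_\emptyset(\hat x)\ge0$. So the first phase meets the hypothesis of Proposition 4.4 with probability at least $1-10\epsilon/\delta$.

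The second phase loses at most $10\epsilon v$ in expectation. Discarding an oversized final batch costs at most $\epsilon v$ in each phase. Thus
$$\mathbb Ef(\hat S)\ge(1-1/e+\delta-10\epsilon/\delta-12\epsilon)v\ge(1-1/e+\delta/2)v .$$

**Case 2: $k<k_0$.** By Lemma 4.3, (4) and submodularity, a phase that starts from $S$ increases $f$ by at least $(v-f(S))/k-7\epsilon v$ in expectation. Also $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(8k)$. Hence
$$\mathbb Ef(\hat S)\ge\big(1-(1-1/k)^k-7k\epsilon\big)v\ge\Big(1-\frac1e+\frac1{16k}\Big)v .$$

**Combining the cases.** Let $c=\min\{\delta/2,\,1/(16k_0)\}$, and let $T_0$ be the total number of exploration rounds. The number of phases and $1/\epsilon$ are bounded by absolute constants. So Lemma 4.3 gives $\mathbb ET_0\le Kn/v$ for an absolute constant $K$. Since $f(\hat S)\le v$, every run satisfies
$$\sum_{t\le T}f(S_t)\ge(T-T_0)f(\hat S)\ge Tf(\hat S)-vT_0 .$$
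Taking expectations proves the theorem. ∎

## B PROOFS OF THE LOWER BOUNDS

Write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\min\{\chi^2,\,2\,\mathrm{TV}\}$.

### B.1 A GENERAL BOUND

We first record a standard form of Hellinger subadditivity. Run one algorithm in two environments up to a bounded stopping time. Let $H_t^2$ be the squared distance between the two reward laws at its $t$-th action. Let $h$ be the expectation of $\sum_tH_t^2$ in the first environment. Then the two transcripts satisfy
$$\mathrm{TV}\le2\sqrt h+5h. \tag{11}$$

To see this, write the likelihood ratio as $\Lambda=\prod_t(1-d_t)^2$, with $d_t\le1$. Conditionally on the past, $d_t$ has mean $H_t^2/2$ and second moment at most $H_t^2$. Considering whether $\sum_td_t^2\le1/4$ gives $(1-\Lambda)_+\le2|\sum_td_t|+4\sum_td_t^2$. Taking expectations proves (11).

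Both constructions use disjoint blocks $U_1,\dots,U_k$ of $L$ nodes, with one hidden special node $\theta_i$ in each. The optimal value $v$ does not depend on $\theta$. The reward law at $S$ depends on $\theta$ only through the indicators $\mathbf 1\{\theta_i\in S\}$.

For an action $S$, let $J_i=S\cap U_i$ if this set has at most $L/2$ nodes, and let $J_i=U_i\setminus S$ otherwise. Call block $i$ *typical* if $\theta_i\notin J_i$. Let $\rho_i$ be the squared Hellinger distance between the reward laws for $\theta_i\in S$ and for $\theta_i\notin S$, with the other special nodes fixed. Set $\rho_i=0$ if $J_i=\emptyset$. Let $\mathrm{hit}(S)$ be the number of special nodes in $S$.

**Lemma B.1.** *There is an absolute constant $K_1$ with the following property. Suppose that $v\ge1/20$, that $L\ge K_1(1+\kappa)$, and that for all $\theta$ and all feasible $S$,*
$$f(S)\le\Big(\frac{\mathrm{hit}(S)}k+\frac15\Big)v,\qquad\sum_{i\text{ typical}}|J_i|\,\rho_i\le\kappa .$$
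*Then every algorithm has peak regret $\Omega(\min\{T,kL/\kappa\})$ for some $\theta$.*

*Proof.* Draw $\theta$ uniformly. Fix a round $t$, a block $i$, and the other special nodes. Let $\mathbb P_0$ describe the environment in which block $i$ always responds as if it were typical. Under $\mathbb P_0$, the node $\theta_i$ is uniform and independent of the transcript.

Let $\alpha>0$ be a small absolute constant, and take $K_1\ge1/\alpha$. Accumulate $|J_i|\rho_i$ over rounds. Stop when the total reaches $\alpha L$ or after round $t-1$, whichever comes first, and call the total $W$. The quantity $|J_i|\rho_i$ does not depend on $\theta_i$, so every increment is at most $\kappa$. Thus $W\le2\alpha L$.

The two environments differ only in rounds with $\theta_i\in J_i$. The quantity $h$ in (11) therefore has average $\mathbb E_0W/L\le2\alpha$ over $\theta_i$. So the joint laws of $\theta_i$, the stopped transcript and the next action are within total variation $d=2\sqrt{2\alpha}+10\alpha$.

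Let $W_i'$ be the part of $W$ that comes from rounds in which block $i$ is typical. Since $|J_i|\le L/2$,
$$\frac{\alpha L}2\,\mathbb P_0(W\ge\alpha L)\le\mathbb E_0W_i'\le\mathbb EW_i'+2\alpha Ld .$$
Independence under $\mathbb P_0$ also gives $\mathbb P_0(W<\alpha L,\ \theta_i\in S_t)\le\mathbb E|S_t\cap U_i|/L+d$. Consequently,
$$\mathbb P(\theta_i\in S_t)\le6d+\frac{2\,\mathbb EW_i'}{\alpha L}+\frac{\mathbb E|S_t\cap U_i|}L .$$
Average over $i$ and over the other special nodes. Since $\sum_iW_i'\le\kappa t$,
$$\frac{\mathbb E\,\mathrm{hit}(S_t)}k\le6d+\frac{2\kappa t}{\alpha kL}+\frac1L .$$
Choose $\alpha$ so that $6d\le0.1$. For $L\ge10$ and $t\le\alpha kL/(20\kappa)$, we obtain $\mathbb Ef(S_t)\le v/2$. Each such round adds at least $(1/2-1/e)/20$ to the regret averaged over $\theta$. Taking $K_1\ge20/\alpha$ ensures that there is at least one such round. ∎

### B.2 THEOREM 4.5(a) PROOF

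Let $L=\lfloor n/k\rfloor$, $p=0.1$ and $q=1-p$. Make each block a star with center $\theta_i$ and edge probability $p$. Leave the remaining nodes isolated. Then $nv\ge kpL$ and
$$nf(S)\le pL\,\mathrm{hit}(S)+kp^2L+2k .$$
The value conditions of Lemma B.1 therefore hold once $L\ge200$. It remains to show that $\kappa=O(1)$.

Suppose block $i$ has $j_i$ seeds and $u_i=L-j_i$ other nodes. Let $E_i\sim\mathrm{Bernoulli}(1-q^{j_i})$ be independent. The number of unseeded nodes reached in the block has law
$$\mathrm{Bin}(u_i,p)\ \text{ if }\theta_i\in S,\qquad E_i\big(1+\mathrm{Bin}(u_i-1,p)\big)\ \text{ if }\theta_i\notin S .$$
For a typical block with $J_i\ne\emptyset$, we pass from its actual law to the other law in two moves.

*First move.* If $j=j_i\le L/2$, delete the factor $E_i$. The new law of the block has $\chi^2$-divergence $q^j/(1-q^j)\le q^j/p$ from the actual law. If $j>L/2$, insert the factor $E_i$. The divergence is then $q^{2j}(q^{-u_i}-1)\le q^j$.

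Suppose there are $n_j$ typical blocks with $j$ seeds. Their counts are i.i.d., and only a sum is observed. We may therefore apply the move to a uniformly random one of them. The likelihood ratio is then an average of $n_j$ independent ratios, so the divergence is divided by $n_j$. Weighted by $|J_i|\le j$ and summed over blocks, the squared distances of the first moves total at most $\sum_jjq^j/p=O(1)$.

*Second move.* Exchange $\mathrm{Bin}(u_i,p)$ and $1+\mathrm{Bin}(u_i-1,p)$. Condition on all the $E_l$, and pool the binomial trials of all blocks. Whenever the two laws differ, they are, up to a common shift, $\mathrm{Bin}(M,p)$ and $1+\mathrm{Bin}(M-1,p)$. Their likelihood ratio at $y$ is $y/(Mp)$, so their $\chi^2$-divergence is $q/(pM)$.

Let $Z=\sum_{l\text{ typical}}E_l|J_l|$. Each typical block $l\ne i$ supplies at least $E_l|J_l|/2$ trials, and block $i$ supplies at least $|J_i|$. With the convention $0/0=0$, the squared distance of this move is at most
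$$\frac2p\,\mathbb E[1/Z\mid E_i=1]\le\frac2{p^2}\,\mathbb E[E_i/Z].$$
Weighted by $|J_i|$, these bounds sum to at most $2/p^2$.

The triangle inequality now gives $\kappa=O(1)$, and Lemma B.1 applies. ∎

### B.3 THEOREM 4.5(b) PROOF

We construct a source of large, smooth noise that $k$ seeds cannot suppress. Fix $k$. We choose $m$ large, then $w$ large, then $n$ large. Put $L=\lfloor n/(25k)\rfloor$. The network has the following disjoint parts, and all other nodes are isolated.

- There are $k$ blocks of $L$ nodes. Each block node has a sure arc to a *root*. The special node $\theta_i$ also has sure arcs to a fixed set of $20L$ leaves reserved for block $i$.
- The root has arcs of probability $1/2$ to $kL$ *masking* leaves.
- There are $2k$ *terminals*, each with sure arcs to $L$ private leaves.
- For each $j\in\{3,4,5\}$ there is a *reservoir* with $m$ layers of $w$ nodes. Consecutive layers are joined by all forward arcs, each of probability $1/w$. The root has an arc of probability $1/(2w)$ to every reservoir node. Each last-layer node has an arc of probability $1-e^{-2/(jm)}$ to every terminal.

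For large $n$, we have $nv\ge20kL$ and $nf(S)\le20L\,\mathrm{hit}(S)+4kL$. So the value conditions of Lemma B.1 hold.

If $J_i\ne\emptyset$, the root is reached. As $w\to\infty$, the numbers of nodes reached from the root in successive layers converge to a Galton–Watson process. Its offspring law is $\mathrm{Poisson}(1)$, and its immigration law is $\mathrm{Poisson}(1/2)$. For this process, generation $m$ divided by $m/2$ converges in law to $\mathrm{Exp}(1)$ [Seneta, 1970].

A seed inside a reservoir reaches at most one last-layer node in expectation. All such seeds together therefore reach a terminal with probability at most $2k^2/m$.

In the limit, then, the unseeded terminals are conditionally independent, and each is missed with probability $Q=\prod_{j=3}^5e^{-X_j/j}$. Here the $X_j$ are independent $\mathrm{Exp}(1)$ variables. The moments $\mathbb EQ^t=\prod_{j=3}^5j/(j+t)$ identify the law of $Q$ as $\mathrm{Beta}(3,3)$. If $M\in[k,2k]$ terminals are unseeded, the number $Z$ of them that are reached has limiting law
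$$P(z)=\frac{30(z+1)(z+2)(M-z+1)(M-z+2)}{(M+1)(M+2)\cdots(M+5)},\qquad0\le z\le M .$$
The function $\sqrt P$, extended by zero, changes by $O(M^{-3/2})$ between consecutive integers. So shifting this law by 20 costs $O(k^{-2})$ in squared Hellinger distance. Choose $m$ and $w$ so that the law of $Z$ is within total variation $k^{-2}$ of $P$ for every feasible $S$ that reaches the root.

The cascade size equals
$$L\big(20\,\mathrm{hit}(S)+2k-M+Z\big)+Z'+Z'' .$$
Here $Z'$ counts the unseeded masking leaves that are reached, and $|Z''|\le3mw+2k+1$. The variable $Z'$ is binomial with at least $kL-k$ trials and is independent of $(Z,Z'')$. For large $n$, deleting $Z''$ therefore changes the law of the size by at most $k^{-2}$ in total variation.

Changing whether $\theta_i\in S$ changes $\mathrm{hit}(S)$ by one. By the triangle inequality, $\rho_i=O(k^{-2})$, with an absolute constant. Since $\sum_i|J_i|\le k$, Lemma B.1 applies with $\kappa=O(1/k)$. It gives peak regret $\Omega(\min\{T,nk\})$. ∎
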